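# Two Tasks Are Harder Than One under Along-Gradient Smoothness, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple gradient descent algorithm (MGDA) reaches an $\epsilon$-accurate Pareto stationary point with $\mathcal O(\epsilon^{-2})$ exact or $\mathcal O(\epsilon^{-4})$ stochastic gradients when every task is generalized $\ell$-smooth. The experiment that supports this assumption trains each task alone, so it tests smoothness only in that task's own update direction. We determine what can be guaranteed when each task is $\ell$-smooth only along its own gradient. For one task, the usual rates survive. For two or more tasks, MGDA and its single-loop variants still converge, with complexity $\mathcal O(\epsilon^{-3})$ in the deterministic setting and $\mathcal O(\epsilon^{-5})$ in the stochastic setting. We prove matching lower bounds, including the dependence on $\ell$, the initial gap and the noise level, for every randomized algorithm whose output does not sacrifice a task. Thus the smoothness assumption can be weakened to the measured quantity, at a cost of exactly one power of $1/\epsilon$.

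## 1 Introduction

Multi-objective optimization (MOO) considers
$$\min_{x\in\mathbb R^m}F(x)=(f_1(x),\dots,f_K(x)).$$
MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) handles conflicts between the tasks by stepping along the shortest convex combination of their gradients. Q. Zhang et al. (2025) analyzed its single-loop versions under generalized $\ell$-smoothness, $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$. Their stationarity rates, $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-4})$, already have the optimal single-task exponents. We ask how far their assumption can be improved.

Their own experiment suggests a candidate. To produce their Figures 1 and 2, they run SGD on one task at a time (their Appendix B.4) and apply the estimator of J. Zhang et al. (2019), a difference quotient of the gradient along the update. Without sampling noise and for small steps, this estimator equals
$$\frac{\|\nabla^2f_i(x)\nabla f_i(x)\|}{\|\nabla f_i(x)\|}.\tag{1}$$
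For one task this is a natural quantity to control. Near a Pareto stationary point, however, MGDA can move almost orthogonally to every task gradient. This leads to the following question.

> **Q.** *If only (1) is bounded by $\ell(\|\nabla f_i(x)\|)$, does MGDA converge, and what is the best rate of any algorithm?*

There are **two challenges**. First, (1) gives no Hessian bound in the direction of the update, so the usual descent lemma is unavailable. Second, in the standard hard instance for nonconvex optimization, many coordinates can contribute to $\nabla^2f\nabla f$ simultaneously. A sharp lower bound requires an instance on which this vector stays bounded as the instance grows.

### 1.1 Our Contributions

Let $\Delta$ bound the initial gaps, and let $M$ solve $M^2=4\Delta\,\ell(2M)$.

**Convergence under a weaker assumption.** A bound on (1) forces a Taylor remainder of order $3/2$ in every direction. We deduce that exact MGDA, single-loop MGDA and its fast approximation need $\mathcal O(M^3/\epsilon^3)$ iterations. Mini-batch stochastic MGDA needs a further factor $1+\sigma^2/\epsilon^2$. For one task, $M^3/\epsilon^3$ improves to $M^2/\epsilon^2$.

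**Matching lower bounds.** Our main result is that two tasks require
$$\Omega\Big(\frac{M^3}{\epsilon^3}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)$$
queries. The algorithm may be randomized, may query anywhere, and may increase either loss by any fixed multiple of $\Delta$. The proof uses a new zero-chain built on a binary tree.

**Limits of further relaxation.** If only the scalar curvature along the gradient is bounded, the lower bounds rise to $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-6})$.

| Quantity bounded by $\ell(\Vert\nabla f_i\Vert)$ | Tasks | Deterministic | Stochastic | Source |
|---|---|---|---|---|
| $\Vert\nabla^2f_i\Vert$ | any | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-4})$ | Q. Zhang et al. (2025) |
| $\Vert\nabla^2f_i\,u_i\Vert$ | $K=1$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-4})$ | Theorems 2, 3 |
| $\Vert\nabla^2f_i\,u_i\Vert$ | $K\ge2$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-5})$ | Theorems 1–4 |
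| $\lvert u_i^\top\nabla^2f_i\,u_i\rvert$ | $K\ge2$ | $\Omega(\epsilon^{-4})$ | $\Omega(\epsilon^{-6})$ | Theorem 5 |

*Table 1: Queries needed to reach a safe $\epsilon$-accurate Pareto stationary point (Definition 2). Here $u_i=\nabla f_i/\|\nabla f_i\|$.*

### 1.2 Related Works

**Gradient-based MOO.** The closest work is Q. Zhang et al. (2025). We use their algorithms, their potential function, and their strategy of bounding gradients through function values, which goes back to Li et al. (2023). Later work studies exact stochastic updates (Chen, 2026; Huang & Chen, 2026), entropic weight updates (Chayti et al., 2026), and variance reduction under mean-square generalized smoothness (Zhuo et al., 2026).

For $\nu$-Hölder gradients, deterministic multi-objective descent has complexity $\mathcal O(\epsilon^{-(1+\nu)/\nu})$ (Calderón et al., 2022; Santa Cruz Calderón et al., 2026). Once Lemma 1 is available, Theorem 1 is a localized form of the case $\nu=1/2$.

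**Directional smoothness and regularity.** Mishkin et al. (2024) analyze single-task gradient descent through smoothness along its steps. In the theory of eikonal equations, it is known that regularity of $\|\nabla f\|$ can force regularity of $\nabla f$ (Caffarelli & Crandall, 2010; Cannarsa & Cardaliaguet, 2011; Lê & Tapia-García, 2026). Lemma 1 applies the curve-perturbation method of that theory with explicit dimension-free constants. We do not claim this phenomenon as new.

**Lower bounds.** The zero-chain and random-rotation framework comes from Woodworth & Srebro (2016) and Carmon et al. (2020). Arjevani et al. (2023) introduced the random hiding of the next coordinate. Sampaio (2025) transferred the $\Omega(\epsilon^{-2})$ bound to smooth MOO. Kornowski (2026) proved tight bounds for Goldstein stationarity of nonsmooth Lipschitz functions, where a hard instance must also have controlled gradients. We know of no earlier tight bound, or separation between one and two tasks, under (1).

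## 2 Preliminaries

### 2.1 Along-gradient smoothness

**Definition 1.** A function $f\in C^2(\mathbb R^m)$ is *along-gradient $\ell$-smooth* if
$$\|\nabla^2f(x)\nabla f(x)\|\le\ell(\|\nabla f(x)\|)\,\|\nabla f(x)\|\quad\text{for all }x.$$

Throughout, $\ell:[0,\infty)\to(0,\infty)$ is continuous, non-decreasing and subquadratic: for some $\gamma\in[0,2)$, we have $\ell(ta)\le t^\gamma\ell(a)$ whenever $t\ge1$. This includes $\ell(a)=L_0+L_1a^\gamma$. Every generalized $\ell$-smooth $C^2$ function satisfies Definition 1.

**Assumption 1.** For every $i$, $f_i(x_0)-\inf f_i\le\Delta$.

**Assumption 2.** Every $f_i$ is along-gradient $\ell$-smooth.

The function $\varphi(a)=a^2/(2\ell(2a))$ increases strictly from $0$ to $\infty$. We define $M$ and $L$ by
$$\varphi(M)=2\Delta,\qquad L=\ell(2M)=\frac{M^2}{4\Delta}.$$

The next proposition shows that using finite steps in the measurement changes only constants.

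**Proposition 1.** *Let $f$ be along-gradient $\ell$-smooth and $g=\|\nabla f(x)\|>0$. For $0<t\le1/(2\ell(4g))$,*
$$\frac{\|\nabla f(x-t\nabla f(x))-\nabla f(x)\|}{tg}\le16\,\ell(4g).$$
*Conversely, for any $C^2$ function this quotient tends to (1) as $t\to0$.*

The proof is in Appendix A.2.

### 2.2 Pareto concepts and the oracle

Let $\mathcal W$ be the probability simplex, and let $\nabla F(x)$ have the task gradients as its columns. The conflict-avoidant (CA) direction $d^*(x)$ is the shortest vector in $\{\nabla F(x)w:w\in\mathcal W\}$. The CA distance of a direction $d$ is $\|d-d^*(x)\|$.

**Definition 2.** A point $x$ is *$\epsilon$-accurate Pareto stationary* if $\|d^*(x)\|\le\epsilon$. It is *$\theta$-safe* if $f_i(x)\le f_i(x_0)+\theta\Delta$ for all $i$.

Without a requirement such as safety, an algorithm could minimize $f_1$ and discard the other tasks. The analysis of Q. Zhang et al. (2025) also keeps every loss bounded along the run. Our upper bounds allow small $\theta$, and our lower bounds allow large $\theta$.

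A *query* at $x$ returns $F(x)$ and an estimate $G(x)$ of $\nabla F(x)$, drawn with fresh randomness.

**Assumption 3.** Each column of $G(x)$ is unbiased and has mean squared error at most $\sigma^2$.

The deterministic setting is $\sigma=0$. In the lower bounds, the output counts as the last query.

## 3 MGDA Algorithms

*Exact MGDA* sets $x_{t+1}=x_t-\alpha d^*(x_t)$. The single-loop methods of Q. Zhang et al. (2025) start from any $w_0\in\mathcal W$ and update
$$x_{t+1}=x_t-\alpha\hat d_t,\qquad w_{t+1}=\Pi_{\mathcal W}\big(w_t-\beta(q_t+\rho w_t)\big).$$
Writing $d_t=\nabla F(x_t)w_t$, the three variants are as follows.

- **Single-loop MGDA:** $\hat d_t=d_t$ and $q_t=\nabla F(x_t)^\top d_t$.
- **MGDA with fast approximation (MGDA-FA):** $\hat d_t=d_t$ and $q_t=(F(x_t)-F(x_{t+1}))/\alpha$.
- **Stochastic MGDA:** $\hat d_t=G_1w_t$ and $q_t=G_2^\top G_3w_t$, where $G_1,G_2,G_3$ are independent averages of $n_s$ queries at $x_t$.

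## 4 Convergence Analysis

The following lemma replaces the descent lemma. Its proof is in Appendix A.1.

**Lemma 1.** *Let $f$ be along-gradient $\ell$-smooth.*

*(a) If $f(x)-\inf f\le2\Delta$, then $\|\nabla f(x)\|\le M$.*

*(b) Suppose $a>0$, $\|\nabla f(x)\|\le a$ and $L'\ge\ell(2a)$. Then $\|\nabla f\|\le2a$ on the ball of radius $a/L'$ around $x$. Moreover, for every $v$ with $\|v\|\le a/(4L')$,*
$$|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le2\sqrt{aL'}\,\|v\|^{3/2}.$$

For one task, $a$ shrinks as stationarity is approached. For several tasks, it can stay of order $M$ while $d^*$ tends to zero. This accounts for the difference in rates.

### 4.1 Deterministic setting

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le M$. Exact MGDA with $\alpha=\epsilon/(16ML)$ reaches a $0$-safe $\epsilon$-accurate Pareto stationary point within $8M^3/\epsilon^3$ steps.*

For the single-loop methods, fix $\theta\in(0,1]$ and $\epsilon\in(0,M]$, and set
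$$\eta=\epsilon\sqrt{\frac{\theta}{40}},\quad\beta=\frac1{32KM^2},\quad0\le\rho\le\eta^2,\quad\alpha=\min\Big\{\frac{\eta}{30ML},\frac{\theta\Delta\beta}4\Big\},\quad T=\Big\lceil\frac{4\Delta}{\alpha\epsilon^2}\Big\rceil.\tag{2}$$
When $K=1$, use $\alpha=\theta\Delta\beta/4$ instead. Thus
$$T=\mathcal O\Big(\frac{M^3}{\sqrt\theta\,\epsilon^3}+\frac{KM^2}{\theta\epsilon^2}\Big),$$
and the first term is absent when $K=1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. With these parameters, the iterates $x_0,\dots,x_T$ of single-loop MGDA and of MGDA-FA are $\theta$-safe, and*
$$\frac1T\sum_{t<T}\big(\|d^*(x_t)\|^2+\|d_t-d^*(x_t)\|^2\big)\le\frac1T\sum_{t<T}\|d_t\|^2\le\epsilon^2.\tag{3}$$

Inequality (3) controls both stationarity and the average CA distance.

### 4.2 Stochastic setting

**Theorem 3.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and take $n_s\ge\max\{1,\sigma^2/(\delta\eta^2)\}$. With the same parameters, stochastic MGDA satisfies the conclusions of Theorem 2 with probability at least $1-\delta$.*

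The number of queries is $3n_sT$. Theorems 1–3 are proved in Appendices A.3 and A.4.

## 5 Lower Bounds

### 5.1 Optimality of MGDA

**Theorem 4.** *For every $\gamma\in[0,2)$ and $\theta\ge0$ there is $c>0$ with the following property. Fix $\ell$, $\Delta>0$, $\sigma\ge0$, $K\ge2$ and $0<\epsilon\le cM$. In sufficiently high dimension, every randomized algorithm has an instance satisfying Assumptions 1–3 on which, with probability at least $3/4$, none of its first*
$$c\,\frac{M^3}{\epsilon^3}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)$$
*queries is a $\theta$-safe $\epsilon$-accurate Pareto stationary point. The instance even satisfies*
$$\|\nabla^2f_i\nabla f_j\|\le\ell(\|\nabla f_i\|)\,\|\nabla f_j\|\quad\text{everywhere, for all }i,j.\tag{4}$$

For $\sigma=0$, this matches Theorem 1. For fixed $\theta,\delta$ and $\epsilon\le M/K$, it also matches Theorems 2 and 3. By (4), measuring every task along every other task's gradient would not restore the faster rate.

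**Corollary 1.** *For two tasks, the same lower bound holds for finding an $\epsilon$-stationary point of $(f_1+f_2)/2$ whose value is at most the initial value.*

Indeed, such a point is $\epsilon$-accurate Pareto stationary. It is also $1$-safe, because one loss can rise only as much as the other falls. So two losses that can each be trained with $\mathcal O(\epsilon^{-2})$ gradients can have an average that needs $\Omega(\epsilon^{-3})$.

We can also determine how much a bound on the full Hessian helps.

**Corollary 2.** *In the setting of Theorem 4, let $\sigma=0$ and require in addition that $\|\nabla^2f_i\|\le H$ everywhere, where $H\ge L$. The optimal number of queries is then*
$$\Theta\big(\min\{H\Delta/\epsilon^2,\ M^3/\epsilon^3\}\big).$$

The idea of Theorem 4 is visible in the pair $\pm y+|x|^{3/2}$. Both functions have the Lipschitz gradient norm $\sqrt{1+9|x|/4}$, because the large slope in $y$ masks the curvature in $x$. That slope cancels in the CA direction. We replace $|x|^{3/2}$ by the function in the next lemma.

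Write $k(z)=\max\{u:|z_u|>1/4\}$, with $\max\emptyset=0$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for all $A\ge2$ and $n=2^{J+1}-1$ with integer $J\ge0$, some smooth $h_0:\mathbb R^n\to[0,35An]$ has the following properties.*

*(a) $h_0(0)\le64n$ and $\|\nabla h_0\|\le C_0n^{1/5}$.*

*(b) $\|\nabla^2h_0\|$, $\|\nabla^2h_0\nabla h_0\|$ and $|\langle\nabla h_0,\nabla^2h_0\nabla h_0\rangle|$ are at most $C_0$.*

*(c) $\partial_uh_0(z)=0$ for $u>k(z)+1$, and $|\partial_uh_0(z)|\le1$ for $u=k(z)+1$.*

*(d) If $k(z)<n$ and $h_0(z)<An$, then $\|\nabla h_0(z)\|\ge1$.*

The essential point is that (b) does not depend on $n$. The coordinates are the nodes of a binary tree. Completing a node switches off its whole subtree, and higher nodes vary over longer distances so that this switch is gentle. Lemma 2 is proved in Appendix B.1, and the lower bounds are proved in Appendices B.2–B.4.

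### 5.2 Bounding only the scalar curvature

The second derivative of $f_i$ along its gradient is just one component of the vector in (1). Bounding only that component does not suffice for the rates of Section 4.

**Theorem 5.** *Replace Assumption 2 by*
$$|\langle\nabla f_i,\nabla^2f_i\nabla f_i\rangle|\le\ell(\|\nabla f_i\|)\,\|\nabla f_i\|^2.$$
*Then Theorem 4, without (4), holds with $M^4/\epsilon^4$ in place of $M^3/\epsilon^3$.*

We do not claim a matching upper bound for this larger class.

## 6 Conclusion

Along-gradient smoothness suffices for MGDA to converge, and MGDA is optimal under it. The faster rates known under generalized smoothness depend on curvature in directions that single-task gradient descent does not probe. An experiment meant to support those rates should therefore measure smoothness along the multi-task update.

Our assumption is a global, noise-free idealization of the measurement. The lower bounds concern the high-dimensional worst case with a bounded-variance oracle. We have not treated the iteration-wise CA distance of the single-loop methods.

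## A Detailed Proofs for the Convergence Analysis

### A.1 Proof of Lemma 1

Let $g=\|\nabla f\|$. Where $g>0$, we have $\nabla g=\nabla^2f\nabla f/g$, so $\|\nabla g\|\le\ell(g)$. Hence a curve on which $g$ takes two values $a_1<a_2$ has length at least $(a_2-a_1)/\ell(a_2)$. This proves the first claim of (b).

For (a), suppose $g(x)>0$ and follow the unit-speed steepest descent curve from $x$. At arc length $s$, the gradient norm is at least $g(x)-s\ell(g(x))$, and the curve exists while this quantity is positive. Integration gives
$$f(x)-\inf f\ge\frac{g(x)^2}{2\ell(g(x))}\ge\varphi(g(x)),$$
which proves (a).

For the remainder bound, assume $v\ne0$ and put $\Lambda=2aL'$. On the ball of radius $a/L'$, the vector $\nabla(g^2/2)=\nabla^2f\nabla f$ has norm at most $\Lambda$. Let $\tau=\sqrt{\|v\|/(2\Lambda)}\le1/(4L')$, and define on $[0,\tau]$
$$\dot p=-\nabla f(p),\qquad p(0)=x,\qquad q(t)=p(t)+(1-t/\tau)v.$$
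Both curves stay in the ball, since $2a\tau+\|v\|\le3a/(4L')$. Therefore
$$\|\nabla f(p(t))-\nabla f(x)\|\le\Lambda t,\qquad\tfrac12\big(g(q(t))^2-g(p(t))^2\big)\le\Lambda(1-t/\tau)\|v\|.$$
The curves have the same endpoint, and
$$f(x+v)-f(p(\tau))\le\frac12\int_0^\tau\big(\|\dot q\|^2+g(q)^2\big)dt,\qquad f(x)-f(p(\tau))=\int_0^\tau g(p)^2dt.$$
Subtract, using $\dot q=-\nabla f(p)-v/\tau$:
$$\begin{aligned}f(x+v)-f(x)&\le\int_0^\tau\Big(\frac{\langle\nabla f(p),v\rangle}\tau+\frac{\|v\|^2}{2\tau^2}+\frac{g(q)^2-g(p)^2}2\Big)dt\\&\le\langle\nabla f(x),v\rangle+\Lambda\tau\|v\|+\frac{\|v\|^2}{2\tau}.\end{aligned}$$
The last two terms sum to $2\sqrt{aL'}\|v\|^{3/2}$. Applying the same argument to $-f$ gives the other inequality. ∎

### A.2 Proof of Proposition 1

Put $L'=\ell(4g)$. By Lemma 1(b), $\|\nabla f\|\le2g$ on the ball of radius $g/L'$ around $x$. This ball contains both $p'=x-t\nabla f(x)$ and the gradient flow up to $p=p(t)$. As in A.1,
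$$\|\nabla f(p)-\nabla f(x)\|\le2gL't,\qquad r:=\|p-p'\|\le gL't^2\le\frac g{4L'}.$$
For a unit vector $e$, apply Lemma 1(b) with $a=2g$ to the three displacements $p\to p'$, $p'\to p'+re$ and $p\to p'+re$. The function values cancel, leaving
$$r\,|\langle\nabla f(p')-\nabla f(p),e\rangle|\le2\sqrt{2gL'}\,(2+2^{3/2})\,r^{3/2}.$$
Hence $\|\nabla f(p')-\nabla f(p)\|\le14gL't$, and the bound follows. The converse is the definition of the Hessian. ∎

### A.3 Proof of Theorem 1

Suppose $x$ is $0$-safe and $r=\|d^*(x)\|>\epsilon$. All gradients at $x$ have norm at most $M$, so $\alpha r\le M/(4L)$. Optimality of $d^*$ gives $\langle\nabla f_i(x),d^*\rangle\ge r^2$. By Lemma 1(b),
$$f_i(x-\alpha d^*)-f_i(x)\le-\alpha r^2+\tfrac12\alpha\sqrt\epsilon\,r^{3/2}\le-\tfrac12\alpha\epsilon^2.$$
The next iterate is therefore $0$-safe. There can be at most $2\Delta/(\alpha\epsilon^2)=8M^3/\epsilon^3$ such steps. ∎

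### A.4 Proof of Theorems 2 and 3

The parameters satisfy
$$\alpha\le\frac{\theta\Delta}{128KM^2}\le\frac1{512L},\qquad\alpha T\eta^2\le\frac{\theta\Delta}8,\qquad\beta\rho\le1.\tag{5}$$

**One step.** Put $\xi_t=\hat d_t-d_t$ and $r=\|d_t\|+\|\xi_t\|$. Suppose that all gradients at $x_t$ have norm at most $M$, and that $\alpha r\le\Delta/M=M/(4L)$. We claim
$$|f_i(x_{t+1})-f_i(x_t)+\alpha\langle\nabla f_i(x_t),\hat d_t\rangle|\le\alpha(r^2/8+\eta^2).\tag{6}$$
For $K\ge2$, Lemma 1(b) bounds the left side by $2\alpha\sqrt{\eta/30}\,r^{3/2}$. Then (6) follows from $2\sqrt u\,r^{3/2}\le r^2/8+864u^2$. For $K=1$ and $r>0$, use $a=\min\{r,M\}$ in Lemma 1(b). The resulting bound is at most $2\alpha\sqrt{\alpha L}\,r^2\le\alpha r^2/8$.

Define
$$V_t^i=f_i(x_t)-f_i(x_0)+\frac\alpha{2\beta}\|w_t-e_i\|^2,$$
so that $V_0^i\le\theta\Delta/4$. Since projection is non-expansive, the last term of $V_t^i$ increases in one step by at most
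$$-\alpha\langle w_t-e_i,q_t\rangle+\alpha\beta\|q_t\|^2+2\alpha\eta^2.\tag{7}$$

For single-loop and stochastic MGDA, let $\zeta_t=q_t-\nabla F(x_t)^\top d_t$. Then $\beta\|q_t\|^2\le\|d_t\|^2/16+2\beta\|\zeta_t\|^2$. Combining (6) and (7) gives
$$V_{t+1}^i-V_t^i\le-\frac\alpha2\|d_t\|^2+\alpha(3\eta^2+X_t+Y_t^i),\tag{8}$$
where
$$X_t=\tfrac14\|\xi_t\|^2+2\beta\|\zeta_t\|^2,\qquad Y_t^i=-\langle\nabla f_i(x_t),\xi_t\rangle-\langle w_t-e_i,\zeta_t\rangle.$$

For MGDA-FA, $f_i(x_{t+1})-f_i(x_t)=-\alpha q_{t,i}$. Inequality (6) gives $\langle w_t,q_t\rangle\ge\frac78\|d_t\|^2-\eta^2$. The gradient bound in Lemma 1(b) gives $|q_{t,i}|\le2M\|d_t\|$, so $\beta\|q_t\|^2\le\|d_t\|^2/8$. By (7), inequality (8) holds with $X_t=Y_t^i=0$.

**The noise.** Let $\tau$ be the first time at which some task gradient has norm greater than $M$, truncated at $T$. Put $s^2=\sigma^2/n_s\le\delta\eta^2\le M^2$. On $\{t<\tau\}$, conditionally on the past, $\xi_t$ and $\zeta_t$ have mean zero and
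$$\mathbb E\|\xi_t\|^2\le s^2,\qquad\mathbb E\zeta_{t,j}^2\le2M^2s^2+s^4\le3M^2s^2.$$
It follows that $\mathbb EX_t\le s^2/2$ and $\mathbb EY_t^i=0$. Since $\|w_t-e_i\|_1\le2$, we also have $\mathbb E(Y_t^i)^2\le(1+2\sqrt3)^2M^2s^2\le20M^2s^2$.

Consider the events
$$\sum_{t<\tau}X_t\le T\eta^2,\qquad\max_i\max_{k\le\tau}\ \alpha\sum_{t<k}Y_t^i\le\frac{\theta\Delta}4.\tag{9}$$
By Markov's inequality, the first fails with probability at most $\delta/2$. By Kolmogorov's maximal inequality for martingales and (5), the second fails with probability at most
$$\frac{320K\alpha^2TM^2s^2}{\theta^2\Delta^2}\le\frac{40\delta}{128}<\frac\delta2.$$
For the deterministic methods, (9) always holds.

**Conclusion.** On (9), every $t<\tau$ satisfies $\alpha\|\xi_t\|\le2\alpha\eta\sqrt T\le\Delta/(16M)$ and $\alpha\|d_t\|\le\Delta/(128M)$. Thus (8) applies. Summing it gives, for all $k\le\tau$,
$$V_k^i+\frac\alpha2\sum_{t<k}\|d_t\|^2\le\frac{\theta\Delta}4+4\alpha T\eta^2+\frac{\theta\Delta}4\le\theta\Delta.$$
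So $x_0,\dots,x_\tau$ are $\theta$-safe, and Lemma 1(a) forces $\tau=T$. As $V_T^i\ge-\Delta$, the average of $\|d_t\|^2$ is at most $4\Delta/(\alpha T)\le\epsilon^2$. The first inequality in (3) follows from $\langle d_t,d^*(x_t)\rangle\ge\|d^*(x_t)\|^2$. ∎

## B Detailed Proofs for the Lower Bounds

The letter $C$ denotes absolute constants. Fix a smooth non-decreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### B.1 Proof of Lemma 2

**Step 1: the tree.** Fix smooth functions $\kappa,\nu:\mathbb R\to[0,4]$ whose derivatives are compactly supported and lie in $[0,1]$, such that
$$\kappa'=1\text{ on }[-1,1],\qquad\nu=0\text{ on }(-\infty,\tfrac12],\qquad\nu'=1\text{ on }[1,3].$$
Index the coordinates by the nodes of a complete binary tree of height $J$, listed in post-order: left subtree, right subtree, root. Leaves have height $0$. Put $r_j=(7/4)^j$. For a node $u$ of height $j$, write $s_u=z_u/r_j$ and $\bar\partial_u=r_j\partial_u$.

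Set $D_{-1}=0$, $E_j=2D_{j-1}+4r_j$ and $D_j=E_j+4r_j$. Then
$$D_j=8\sum_{i=0}^j2^{j-i}r_i\le64\cdot2^j.$$

For a tree of height $j\ge1$, let $a$ and $b$ be the coordinate blocks of its left and right subtrees. Let $s,s_a,s_b$ be the normalized coordinates of its root and of the root's two children. Starting from $I_0=\kappa(s)$, define
$$\begin{aligned}I_j&=W_{j-1}(a)+S(s_a-2)\big[W_{j-1}(b)+S(s_b-2)\,r_j\kappa(s)\big]&&(j\ge1),\\W_j&=E_j-\big(1-S(s-1)\big)(E_j-I_j)+r_j\nu(s)&&(j\ge0).\end{aligned}$$
By induction, $0\le I_j\le E_j$ and $0\le W_j\le D_j$, and both functions are non-decreasing in every coordinate.

The derivative with respect to the root is
$$\bar\partial_{\rm root}W_j=S'(s-1)(E_j-I_j)+(1-S(s-1))S(s_a-2)S(s_b-2)\,r_j\kappa'(s)+r_j\nu'(s),\tag{10}$$
where the two factors involving children are omitted if $j=0$. For $u$ in $a$ and in $b$, respectively,
$$\begin{aligned}\bar\partial_uW_j&=(1-S(s-1))\Big[\bar\partial_uW_{j-1}(a)+\mathbf 1_{u={\rm root}(a)}S'(s_a-2)\big(W_{j-1}(b)+S(s_b-2)r_j\kappa(s)\big)\Big],\\\bar\partial_uW_j&=(1-S(s-1))S(s_a-2)\Big[\bar\partial_uW_{j-1}(b)+\mathbf 1_{u={\rm root}(b)}S'(s_b-2)r_j\kappa(s)\Big].\end{aligned}\tag{11}$$
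Let $W=W_J$. Iterating (11) yields
$$\bar\partial_uW=\Gamma_uZ_u,\qquad\Gamma_u=\prod_{v\text{ proper ancestor of }u}(1-S(s_v-1))\prod_{v\in\mathcal L(u)}S(s_v-2).\tag{12}$$
Here $\mathcal L(u)$ consists of the left siblings of $u$ and of its ancestors. The factor $Z_u$ is the expression (10) for the subtree rooted at $u$, plus the corresponding indicator term of (11) if $u$ has a parent.

**Step 2: derivative bounds.** Let $u$ have height $i$. The expression $Z_u$ has at most four terms. Each is one of $E_i-I_i$, $W_i$, $r_i$, $r_{i+1}$, multiplied by at most four fixed bounded functions of single normalized coordinates, all with bounded derivatives. Hence $|\bar\partial_uW|\le|Z_u|\le C2^i$, for every $J$.

Applied to subtrees, this bound shows that all normalized partial derivatives of $W_i$ and $I_i$ are at most $C2^i$. Therefore $|\bar\partial_vZ_u|\le C2^i$ for every $v$. The factors of $\Gamma_u$ lie in $[0,1]$ and involve distinct coordinates, so $|\bar\partial_v\Gamma_u|\le C$. By symmetry of the Hessian, if $v$ has height $j$,
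$$|\partial_uW|\le C(8/7)^i,\qquad|\partial_u\partial_vW|\le\frac{C2^{\min(i,j)}}{r_ir_j}\le C\Big(\frac{4\sqrt2}7\Big)^{i+j}.\tag{13}$$

At any point, at most two nodes of each height have a nonzero partial derivative. Indeed, if $s_a\le2$, all derivatives in $b$ vanish. If $s_a>2$, all derivatives in $a$ vanish except possibly the one at its root. The claim follows by induction from (11).

Since $\partial_uW\ge0$ everywhere, each zero of $\partial_uW$ is a minimum. So row $u$ of the Hessian vanishes wherever $\partial_uW$ does. Now sum (13) over the remaining nodes. The inequalities $\frac{4\sqrt2}7\cdot\frac87<1$ and $(8/7)^5<2$ give
$$\|\nabla^2W\|+\|\nabla^2W\nabla W\|+|\langle\nabla W,\nabla^2W\nabla W\rangle|\le C,\qquad\|\nabla W\|\le Cn^{1/5}.\tag{14}$$

**Step 3: the chain property.** Call $u$ *low* if $z_u\le1/2$. For a low node, (10)–(12) reduce to
$$\partial_uW=\Gamma_u\,\kappa'(s_u)\prod_{v\text{ child of }u}S(s_v-2)\in[0,1].$$
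Suppose this is nonzero. Then $s_v>2$ for every child $v$ of $u$ and every $v\in\mathcal L(u)$. The subtrees of these nodes partition $\{1,\dots,u-1\}$, and if $u>1$ then $u-1$ is one of their roots. Their roots are not low, and all their other nodes have $\Gamma=0$. We conclude:

> (∗) At most one low node has a nonzero derivative, and that derivative is at most $1$. If both $u$ and $u-1$ are low, then $\partial_uW=0$.

**Step 4: a large derivative.** We claim that if all coordinates are at least $-1$ and the root has $s\le3$, then some partial derivative of $W_j$ is at least $1$.

If $s\in[1,3]$, this follows from the term $\nu'$ in (10). Otherwise $s\in[-1,1)$, so $S(s-1)=0$. For $j=0$, use $\kappa'(s)=1$. For $j\ge1$, there are three cases:

- If $s_a\le3$, apply the induction hypothesis to $a$ and use (11).
- If $s_a>3$ and $s_b\le3$, then $S(s_a-2)=1$, and the induction hypothesis applies to $b$.
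- If $s_a,s_b>3$, the term $\kappa'$ in (10) makes the root derivative at least $1$.

**Step 5: negative coordinates.** Choose a smooth $\psi$ that vanishes on $[0,1/4]$ and satisfies $0\le\psi'\le2$ and $|\psi''|\le C$, with $\psi'=2$ on $[1/2,An]$ and $\psi'=0$ beyond $An+1$. Let $e(z)=\min\{z+1/2,0\}$ coordinatewise, and put $N_0(z)=\psi(\|e(z)\|)$. Its gradient $\psi'(\|e\|)e/\|e\|$ is $C$-Lipschitz, has norm at most $2$, and has non-positive entries.

Let $N$ be the convolution of $N_0$ with a smooth probability density supported in a ball around the origin of radius at most $1/4$. Take the radius small enough that $|N-N_0|\le1$ and $\|\nabla N-\nabla N_0\|\le1$. Then $N$ inherits the three gradient properties. Moreover, $N(0)=0$, $0\le N\le3An$, and $\partial_uN=0$ whenever $z_u\ge-1/4$. If some $z_u<-1$, then $\|e(z)\|>1/2$, so
$$\|\nabla N(z)\|\ge1\quad\text{or}\quad N(z)\ge2An-2\ge An.\tag{15}$$

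Define $h_0=D_J-W+N$. Its range and (a) follow from the bounds above, and (c) follows from (∗).

Only rows and columns of low nodes can be nonzero in $\nabla^2N$. By (∗), both $\|\nabla^2N\nabla W\|$ and $|\langle\nabla W,\nabla^2N\nabla W\rangle|$ are therefore at most $C$. Expanding the expressions in (b), all remaining terms are bounded by (14), $\|\nabla N\|\le2$ and $\|\nabla^2N\|\le C$. This proves (b).

Finally, $-\nabla W$ and $\nabla N$ both have non-positive entries, so $\|\nabla h_0\|\ge\max\{\|\nabla W\|,\|\nabla N\|\}$. Since $N\le h_0$, Step 4 and (15) give (d). ∎

### B.2 The two tasks

We treat Theorems 4 and 5 together, setting $d=1$ for the first and $d=2$ for the second. The variable is $(x,y)\in\mathbb R^m\times\mathbb R$, and the starting point is the origin. It suffices to construct two tasks, since further tasks can be copies.

Let $\mu=\omega M$ and $\ell_0=\ell(\mu)$, where $\omega\in(0,1)$ will depend only on $\gamma$ and $\theta$. The growth condition on $\ell$ gives
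$$(\omega/2)^\gamma L\le\ell_0\le L,\qquad\mu^2/\Delta\le16\,\omega^{2-\gamma}\ell_0.\tag{16}$$

**The shared part.** Set
$$A=384(\theta+2),\qquad\lambda=\frac{32C_0\,\epsilon^{d+1}}{\mu^d\ell_0}.$$
Let $n=2^{J+1}-1$ be as large as possible subject to $2\epsilon\lambda n\le\Delta/128$. For sufficiently small $\epsilon/M$, we have $n\ge8$, $2\epsilon\lambda n\ge\Delta/384$, and
$$n=\Theta\big((M/\epsilon)^{d+2}\big),\tag{17}$$
with constants depending only on $\omega$ and $\gamma$.

For a matrix $U=(u_1,\dots,u_n)$ with orthonormal columns and a radius $R$, define
$$h_1(x)=2\epsilon\lambda\,h_0(U^\top x/\lambda),\qquad h(x)=\big(1-S(\|x\|/R-2)\big)h_1(x)+(\theta+2)\Delta\,S(\|x\|/R-1).$$
Derivatives of the radial factors contribute $\mathcal O(1/R)$ to $\nabla h$ and $\nabla^2h$, uniformly in $x$, $U$ and $m$. Also, $2C_0\epsilon n^{1/5}\le\mu/2$ for small $\epsilon/M$, by (17). Lemma 2 therefore lets us fix $R$, independently of $U$ and $m$, so that
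$$0\le h\le106(\theta+2)\Delta,\qquad h(0)\le\Delta/2,\qquad\|\nabla h\|\le\mu,\tag{18}$$
$$\|\nabla^2h\nabla h\|\le\tfrac12\mu\ell_0\ \text{ if }d=1,\qquad|\langle\nabla h,\nabla^2h\nabla h\rangle|\le\tfrac12\mu^2\ell_0\ \text{ if }d=2,\tag{19}$$
and $\|\nabla h-\nabla h_1\|<\epsilon$ on $\{\|x\|\le2R\}$.

**The conflicting part.** Let
$$\pi(t)=\int_{-\infty}^t\big(1+\max\{-s-2,0\}^2\big)^{-(3-\gamma)/2}ds.$$
This integral is finite because $\gamma<2$. The function $\pi$ is $C^2$, with $\pi'=1$ on $[-2,\infty)$. Differentiating and using $4-\gamma\ge\gamma(3-\gamma)$ gives $0\le\pi''\le3(\pi')^\gamma$.

Put $y_0=\Delta/(2\pi(0)\mu)$ and
$$P(y)=\mu y_0\,\pi(y/y_0)+(\theta+2)\Delta\,S(y/y_0),\qquad\chi(y)=S(y/y_0+2).$$
The tasks are
$$f_1(x,y)=P(y)+\chi(y)h(x),\qquad f_2(x,y)=f_1(x,-y).$$
They are nonnegative and at most $\Delta$ at the origin, so Assumption 1 holds.

**Smoothness.** By symmetry it suffices to consider the Hessian of $f_1$. Both $\mu/y_0$ and $\Delta/y_0^2$ equal $\mu^2/\Delta$ times a constant depending only on $\gamma$. By (16), a small choice of $\omega$ makes them as small a multiple of $\ell_0$ as we need.

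If $y\le-2y_0$, the only nonzero Hessian entry is
$$P''\le\frac{3\mu}{y_0}(P'/\mu)^\gamma\le\ell_0(P'/\mu)^\gamma\le\ell(P')=\ell(\|\nabla f_1\|).$$
If $y>-2y_0$, then $\partial_yf_1=P'+\chi'h\ge\mu$, so $\ell(\|\nabla f_1\|)\ge\ell_0$. In this region, (18) gives
$$\nabla^2f_1=\begin{pmatrix}\chi\nabla^2h&0\\0&0\end{pmatrix}+E,\qquad\|E\|\le C\Big(\frac{(\theta+2)\Delta}{y_0^2}+\frac\mu{y_0}\Big)\le\frac{\ell_0}2.\tag{20}$$
For either $j$, the $x$-component of $\nabla f_j$ is $\chi(\pm y)\nabla h$, and it vanishes unless $\|\nabla f_j\|\ge\mu$. When $d=1$, (19) and (20) thus give $\|\nabla^2f_1\nabla f_j\|\le\ell_0\|\nabla f_j\|$. This proves (4), and hence Assumption 2. When $d=2$, they give $|\langle\nabla f_1,\nabla^2f_1\nabla f_1\rangle|\le\ell_0\|\nabla f_1\|^2$, as Theorem 5 requires.

**Location of the solutions.** Let $(x,y)$ be a $\theta$-safe $\epsilon$-accurate Pareto stationary point, and put $z=U^\top x/\lambda$. Both losses are at most $(\theta+1)\Delta$. This forces $|y|<y_0$, so $\chi(y)=\chi(-y)=1$ and $h(x)\le(\theta+1)\Delta$. It follows that $\|x\|<2R$. Since $2\epsilon\lambda An\ge(\theta+2)\Delta$, it also follows that $h_0(z)<An$.

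Every convex combination of the task gradients has $x$-component $\nabla h(x)$. If $k(z)<n$, Lemma 2(d) would give $\|\nabla h(x)\|>2\epsilon-\epsilon=\epsilon$. Hence every such point satisfies
$$\|x\|<2R\quad\text{and}\quad k(U^\top x/\lambda)=n.\tag{21}$$

### B.3 Proof of Theorems 4 and 5

**The oracle.** Let $p=(1+\sigma^2/(4\epsilon^2))^{-1}$. The $x$-component of each task gradient is a multiple of $x$ plus
$$\chi(\pm y)\big(1-S(\|x\|/R-2)\big)\,2\epsilon\sum_{j=1}^n\partial_jh_0(z)\,u_j.\tag{22}$$
At query $t$, the oracle draws $b_t\sim{\rm Bernoulli}(p)$ and multiplies the term $j=k(z)+1$, if there is one, by $b_t/p$. Everything else is returned exactly. This estimate is unbiased. By Lemma 2(c), its variance is at most $4\epsilon^2(1-p)/p=\sigma^2$. Apart from the vectors $u_j$ in (22), the answer depends on $U$ only through $z$.

Let $Q=\lfloor n/(8p)\rfloor$ and $c_t=b_1+\dots+b_t$. By Markov's inequality, $c_Q<n$ with probability at least $7/8$. Fix such a sequence of coins and the algorithm's random seed, and draw $U$ uniformly at random.

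**An auxiliary run.** Modify answer $t$ by deleting the terms $j>c_t$ from (22), and let $(x_t,y_t)$, $t\ge1$, be the resulting queries. Define
$$\mathcal H_t=(U^\top x_1,\dots,U^\top x_t,u_1,\dots,u_{c_t}),\qquad\mathcal V_t={\rm span}(x_1,\dots,x_t,u_1,\dots,u_{c_t}).$$
The record $\mathcal H_t$ determines the first $t$ answers, and hence $\mathcal V_t$ and the next query.

Given $\mathcal H_t$, the law of $U$ is invariant under orthogonal maps that fix $\mathcal V_t$ pointwise. This holds at $t=0$. In the induction step, conditioning on $U^\top x_t$ preserves invariance under the maps that also fix $x_t$. Conditioning on a new column then preserves invariance under the maps that also fix that column.

Let $v_t$ be the normalized component of $x_t$ orthogonal to $\mathcal V_{t-1}$, or $0$ if that component vanishes. The nonzero $v_t$ are orthonormal. Invariance gives
$$\mathbb E\big[\|U^\top v_t\|^2\mid\mathcal H_{t-1}\big]\le\frac n{m-Q-n}.$$
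Put $\tau=\min\{1/2,\lambda/(24R)\}$ and take $m\ge Q+n+8Qn/\tau^2$. With probability at least $7/8$, the matrix $V$ whose columns are the nonzero vectors among $v_1,\dots,v_Q$ satisfies $\|U^\top V\|\le\tau$. Assume this event.

We can write $x_t=Va+Ua'$, with $a'$ supported on the first $c_{t-1}$ coordinates. Then
$$\|x_t\|^2\ge\|a\|^2+\|a'\|^2-2\tau\|a\|\|a'\|\ge\|a\|^2/4.$$
If $\|x_t\|\le3R$ and $j>c_{t-1}$, it follows that
$$|\langle u_j,x_t\rangle|=|\langle u_j,Va\rangle|\le6\tau R\le\lambda/4.$$
Thus $k(U^\top x_t/\lambda)\le c_{t-1}<n$ whenever $\|x_t\|\le3R$.

**The true run.** At such a query, Lemma 2(c) shows that the true answer contains only terms with $j\le c_{t-1}+b_t=c_t$. At a query with $\|x_t\|>3R$, (22) vanishes. So nothing was deleted, and the two runs coincide.

With probability at least $3/4$, therefore, none of the first $Q$ queries satisfies (21). Averaging over $U$ gives a fixed $U$ with the same guarantee. Finally, (17) gives
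$$Q\ge\frac n{16p}\ge c\,(M/\epsilon)^{d+2}\big(1+\sigma^2/\epsilon^2\big).\qquad∎$$

### B.4 Proof of Corollary 2

Exact MGDA with step size $1/H$ decreases every objective by at least $\|d^*\|^2/(2H)$, so it stops within $2H\Delta/\epsilon^2$ steps. Together with Theorem 1, this proves the upper bound.

For the lower bound, repeat B.2 and B.3 with $d=1$ and
$$\lambda=32C_0\max\Big\{\frac{\epsilon^2}{\mu\ell_0},\frac\epsilon H\Big\}.$$
Inequalities (18) and (19) still hold. For large $R$, Lemma 2(b) also gives $\|\nabla^2h\|\le H/2$. Since $\ell_0\le L\le H$, the Hessian bounds in both regions of B.2 give $\|\nabla^2f_i\|\le H$. The chain now has length $n=\Theta(\min\{M^3/\epsilon^3,H\Delta/\epsilon^2\})$, which is at least $8$ for small $\epsilon/M$ because $H\Delta\ge M^2/4$. The argument of B.3 gives the lower bound $\Omega(n)$. ∎
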